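\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand\R{{\mathbb R}}
\newcommand\CC{{\mathbb C}}
\newcommand\E{{\mathbb E}}
\newcommand\bX{{\mathbf X}}
\newcommand\bB{{\mathbf B}}
\newcommand\br{{\mathbf r}}
\newcommand\one{{\mathbf 1}}
\newcommand\cA{{\mathcal A}}
\newcommand\cE{{\mathcal E}}
\newcommand\sH{{\mathsf H}}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the sharp range of the coercivity condition for\\ interacting particle systems}
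\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interaction kernel of a stochastic particle system can be identified from data when a coercivity condition holds. At stationarity this condition is known for a class of negative definite potentials, all of which grow at most quadratically. We prove that for the potential $r^2+r^\theta$ with $\theta>1$ and small noise, it holds exactly when $\theta\in(1,2]\cup(4,6)\cup(8,10)\cup\cdots$, in every dimension and for every number $N\geq3$ of particles. The noise threshold does not depend on $N$, and for the other exponents the condition fails at every noise level. More generally, for a class of uniformly convex potentials $ar^2+br^\theta+\cdots$, the answer is given by the sign of $b\sin(\pi\theta/2)$. A polynomial in $r^2$ never satisfies the condition unless the system is linear.
\end{abstract}

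\tableofcontents

\section{Introduction}
Suppose that the \emph{interaction kernel} $\phi$ is to be learned from trajectories of
\begin{equation}\label{eq:sys}
d\bX_i^t=\frac{\beta}{N}\sum_{j\neq i}\phi(|\bX_j^t-\bX_i^t|)(\bX_j^t-\bX_i^t)\,dt+d\bB_i^t,\qquad i=1,\dots,N,
\end{equation}
where $N\geq3$ and the $\bB_i$ are independent standard Brownian motions in $\R^d$. A change of time replaces the parameter $\beta>0$ by the noise strength $\beta^{-1/2}$, so large $\beta$ means small noise. The \emph{potential} $\Phi$ is defined by $\Phi'(r)=r\phi(r)$ and $\Phi(0)=0$. Write $\br_{ij}=\bX_i-\bX_j$. For the potentials considered here, $(\br_{12},\dots,\br_{1N})$ has a stationary density proportional to $\exp\big(-\frac{2\beta}{N}\sum_{i<j}\Phi(|\br_{ij}|)\big)$; see \cite[Section 2]{LL}. Let $p_\infty(u,v)$ and $\rho(u)$ be the stationary densities of $(\br_{12},\br_{13})$ and of $\br_{12}$. We identify a function $h$ on $\R^+$ with $h(|\cdot|)$.

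\begin{definition}[Coercivity condition \cite{LLMTZ,LL}]\label{def:cc}
The stationary system is \emph{coercive} on a finite dimensional space $\mathcal H\subset L^2(\rho)$ if, for some $c_{\mathcal H}>0$,
\begin{equation}\label{eq:I}
I_\infty(h):=\iint h(|u|)h(|v|)\frac{u\cdot v}{|u||v|}\,p_\infty(u,v)\,du\,dv\geq c_{\mathcal H}\|h\|_{L^2(\rho)}^2,\qquad h\in\mathcal H.
\end{equation}
We say that the \emph{coercivity condition holds} if this is so for every such $\mathcal H$, or equivalently, if $I_\infty(h)>0$ for all nonzero $h\in L^2(\rho)$.
\end{definition}

Conditions of this kind underlie the learning theory of \cite{BFHM,LZTM,LMT}, and it was conjectured in \cite{LZTM} that coercivity is true in wide generality, though not always. The version in Definition \ref{def:cc} was introduced in \cite{LLMTZ} and proved there for linear systems and for a class of systems with three particles. Li and Lu \cite{LL} proved it for all $N$ when, up to an additive constant,
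\begin{equation}\label{eq:LL}
\Phi(r)=c_1(a+r^\theta)^\gamma+c_2\Psi(r),\qquad \theta\in(1,2],\quad \gamma\in(0,1],\quad\gamma\theta>1,
\end{equation}
with $c_1>0$, $a,c_2\geq0$ and $\Psi(|u-v|)$ negative definite. Later work obtains coercivity from independence or conditional independence of the particles \cite{TTZ,WSL}, or studies identifiability in the mean-field equation \cite{LangLu}. Every potential in \eqref{eq:LL} is negative definite, and so grows at most quadratically.

We ask what happens beyond the exponent $2$. For $\Phi(r)=r^2+r^\theta$ with $\theta>1$, the answer is given by the set
\begin{equation}\label{eq:Theta}
\Theta=(1,2]\cup(4,6)\cup(8,10)\cup(12,14)\cup\cdots.
\end{equation}
\emph{If $\theta\notin\Theta$, the coercivity condition fails for all $N\geq3$ and all $\beta>0$. If $\theta\in\Theta$, it holds for all $N\geq3$ and all $\beta\geq\beta_0(d,\theta)$} (Theorem \ref{thm:range}). Thus the theorem of \cite{LL} becomes false as soon as $\theta$ passes $2$, but its conclusion returns in infinitely many windows, for potentials of arbitrarily fast polynomial growth. This follows from three general results.
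\begin{itemize}
\item[(i)] If the first term of $\Phi$ at the origin that is not an even power is $br^\theta$, with $\theta>2$ and $b\sin(\pi\theta/2)<0$, then the condition fails for all $N$ and $\beta$ (Theorem \ref{thm:sign}).
\item[(ii)] If $\Phi$ is a polynomial in $r^2$ and the system is not linear, then the condition fails for all $N$ and $\beta$ (Theorem \ref{thm:poly}).
\item[(iii)] If $\Phi=ar^2+br^\theta+\cdots$ is uniformly convex, with $\theta>2$ and $b\sin(\pi\theta/2)>0$, then the condition holds for all $N$ once $\beta\geq\beta_0(d,\Phi)$ (Theorem \ref{thm:pos}).
\end{itemize}
The regularity and growth hypotheses are stated in Section \ref{sec:form}. Under them, a kernel $\phi$ that is smooth on $[0,\infty)$ with $\phi'(0)\neq0$ satisfies the coercivity condition at small noise if and only if $\phi'(0)<0$.

For $N=3$ the question reduces to the positive definiteness of the pair factor $k(x)=\exp(-\frac{2\beta}{N}\Phi(|x|))$, and on the line this is a known problem about characteristic functions. The intervals $(4j,4j+2)$ were found in that setting by Oleszkiewicz \cite{Ole}, whose pseudostable laws have characteristic functions $\exp(-At^2-B|t|^\theta)$. Likewise, (ii) for $N=3$ is the theorem of Marcinkiewicz \cite{Mar} for even polynomials. The Fourier asymptotics behind (i) and (ii) go back to P\'olya \cite{Pol}. Our contribution is the case of arbitrary $N$, and mainly (iii).

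The proof in \cite{LL} freezes the other $N-3$ particles and uses the positive definiteness of $k$. For $r^2+r^\theta$ with $\theta>2$ this cannot work for all $N$: whatever $\beta$ is, $k$ is not positive definite when $N$ is large (Remark \ref{rmk:beta}). Positivity has to come from the average over the other particles. We obtain it in two steps. First, a G\aa rding type inequality, localized at a scale that varies with the position, shows that the singularity of $k$ controls the high frequencies. Second, a compactness and uniqueness argument shows that the fluctuations of the force exerted by the other particles control the low frequencies.

Section \ref{sec:form} rewrites $I_\infty$ and lists the hypotheses. Section \ref{sec:fail} proves (i) and (ii). Section \ref{sec:conc} gives estimates on the other particles that are uniform in $N$, and Section \ref{sec:pos} uses them to prove (iii). Section \ref{sec:range} derives the range \eqref{eq:Theta} and gives examples. The standard tools that we use are stated in Appendix \ref{sec:app}.

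\section{The quadratic form at the stationary density}\label{sec:form}
In this section we write $I_\infty$ as an average of convolution forms, as in \cite{LL}, and compute the effect of a singularity $|x|^\theta$ on such a form. Let $\jb{x}=(1+|x|^2)^{1/2}$, let $B_L$ be the ball of radius $L$ about the origin, and let $U(x)=\Phi(|x|)$. We use the following hypotheses.
\begin{itemize}
\item[(A)] $\Phi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, $\Phi(0)=0$, and $\Phi(r)\geq cr^c-C$ for some $c,C>0$. The function $\Phi$ and each of its derivatives grow at most polynomially at infinity.
\item[(B)] There are a polynomial $P$ and numbers $b\neq0$ and $\theta'>\theta>2$, with $\theta$ not an even integer, such that
\[
\Phi(r)=P(r^2)+br^\theta+\Phi_1(r),\qquad|\Phi_1^{(i)}(r)|\leq C_ir^{\theta'-i}\quad(0<r\leq1,\ i\geq0).
\]
\item[(C)] For some $q\geq0$ and $c>0$, we have $\min\{\Phi''(r),\Phi'(r)/r\}\geq c(1+r)^q$ for $r>0$, and $|\Phi^{(i)}(r)|\leq C_ir^q$ for $r\geq1$ and $i\geq2$.
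\end{itemize}
Hypothesis (A) is always in force. Put
\[
\tau=\frac{2\beta}{N},\qquad n=N-3,\qquad k=e^{-\tau U}.
\]
Denote the values of $(\br_{14},\dots,\br_{1N})$ by $\omega=(x_1,\dots,x_n)$, and let
\[
W_\omega(u)=\tau\sum_{i=1}^nU(u-x_i),\qquad
\nu(d\omega)=\exp\Big(-W_\omega(0)-\tau\sum_{i<i'}U(x_i-x_{i'})\Big)d\omega.
\]
The measure $\nu$ has finite moments of all orders. When $N=3$, we take $W_\omega=0$ and let $\nu$ be a unit mass. With a normalizing constant $Z_N$,
\[
p_\infty(u,v)=Z_N^{-1}k(u)k(v)k(u-v)\int e^{-W_\omega(u)-W_\omega(v)}\nu(d\omega).
\]
In particular, $\rho$ is positive and continuous. For a function $D$ write $[F,F']_D=\iint F(u)D(u-v)F'(v)\,du\,dv$. For $g\in L^2(\R^d)$ with compact support, define
\begin{equation}\label{eq:Q}
Q(g)=\int[F_\omega,F_\omega]_k\,\nu(d\omega),\qquad F_\omega=ge^{-W_\omega}.
\end{equation}
For vector-valued $g$, we sum $Q$ and all squared norms over the components. Then, for compactly supported $h\in L^2(\rho)$,
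\begin{equation}\label{eq:IQ}
Z_NI_\infty(h)=Q(g_h),\qquad g_h(u)=k(u)h(|u|)\frac{u}{|u|}.
\end{equation}
By the Cauchy--Schwarz inequality, $I_\infty$ is a continuous quadratic form on $L^2(\rho)$.

Under (B), we set $s=(d+\theta)/2$ and fix an integer $m$ with
\begin{equation}\label{eq:sm}
\frac d2+1<s<m<\theta+\frac d2.
\end{equation}
Such an integer exists because $\theta/2>1$. The last inequality gives $U\in H^m_{\rm loc}(\R^d)$. We write $\|f\|_{-\sigma}^2=\int|\hat f(\xi)|^2\jb{\xi}^{-2\sigma}d\xi$ for the squared norm of $H^{-\sigma}(\R^d)$. We also fix a radial $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$.

\begin{lemma}\label{lem:fourier}
Let $b\neq0$, $L>0$ and $\theta''>\theta$, and let
\[
D(y)=\chi(y/L)\big(-b|y|^\theta+D_1(y)\big)+D_2(y)
\]
be real and even, where $D_2$ is a Schwartz function and
\begin{equation}\label{eq:symbol}
|\partial^\alpha D_1(y)|\leq C_\alpha|y|^{\theta''-|\alpha|}\qquad\text{for all $\alpha$ and $0<|y|\leq L$}.
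\end{equation}
If $\pm$ is the sign of $b\sin(\pi\theta/2)$, then $\pm\hat D(\xi)\geq c\jb{\xi}^{-2s}-C\jb{\xi}^{-2m}$. Consequently,
\[
\pm[f,f]_D\geq c\|f\|_{-s}^2-C\|f\|_{-m}^2,\qquad f\in L^2(\R^d).
\]
The constants $c,C>0$ depend on $D_1$ and $D_2$ only through the $C_\alpha$ and the Schwartz seminorms of $D_2$.
\end{lemma}
\begin{proof}
Away from $\xi=0$, the Fourier transform of $-|y|^\theta$ equals
\[
2^{d+\theta}\pi^{d/2-1}\,\Gamma(s)\,\Gamma(1+\theta/2)\,\sin(\pi\theta/2)\,|\xi|^{-2s}.
\]
The transforms of $(1-\chi(y/L))|y|^\theta$ and $D_2$ decay rapidly at infinity, since their derivatives of high order are integrable. Split $\chi(y/L)D_1$ smoothly into pieces on the shells $|y|\asymp2^{-i}$. Integration by parts bounds the transform of the $i$th piece by $C_M2^{-i(d+\theta'')}\jb{2^{-i}\xi}^{-M}$ for any $M$, and the sum is $O(\jb{\xi}^{-d-\theta''})$. Hence $\pm\hat D\geq c\jb{\xi}^{-2s}$ outside a fixed ball. Inside that ball $\hat D$ is bounded. The last assertion is Plancherel's theorem.
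\end{proof}

\section{Failure of coercivity}\label{sec:fail}
We give two obstructions, each of which applies at all $d\geq1$, $N\geq3$ and $\beta>0$. Neither needs convexity. Constants in this section may depend on $N$ and $\beta$.

\begin{theorem}[Singularity of the wrong sign]\label{thm:sign}
Assume {\rm(A)} and {\rm(B)} with $b\sin(\pi\theta/2)<0$, and let $L>0$. Among the $h\in L^2(\rho)$ supported in $[0,L]$, there is a subspace of finite codimension on which $I_\infty(h)<0$ for all $h\neq0$. Hence \eqref{eq:I} fails on every space of such functions whose dimension is large enough.
\end{theorem}
\begin{proof}
Since $P(0)=0$ and $\theta>2$, we can write $k(x)=e^{-\tau P(|x|^2)}-\tau b|x|^\theta+D_1(x)$, where $D_1$ satisfies \eqref{eq:symbol} on bounded sets with $\theta''=\min\{\theta',\theta+2\}$. If $g$ is supported in $\overline{B_L}$, we may replace $k$ by $\chi(x/4L)k(x)$ in \eqref{eq:Q}. Lemma \ref{lem:fourier} gives
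\[
[F_\omega,F_\omega]_k\leq-c\|F_\omega\|_{-s}^2+C\|F_\omega\|_{-m}^2.
\]
The functions $W_\omega$ are uniformly bounded below, and $\|W_\omega\|_{H^m(B_{L+1})}$ grows at most polynomially in $\omega$. By Lemma \ref{lem:sob}(1)--(2), $\int\|F_\omega\|_{-m}^2d\nu\leq C\|g\|_{-m}^2$, and $\|g\|_{-s}\leq C\|F_\omega\|_{-s}$ when $|\omega|\leq1$. Therefore
\[
Q(g)\leq-c'\|g\|_{-s}^2+C'\|g\|_{-m}^2.
\]
By the compactness in Lemma \ref{lem:sob}(3), finitely many linear conditions on $g$ ensure that $C'\|g\|_{-m}^2\leq\frac{c'}2\|g\|_{-s}^2$. Impose them on the components of $g_h$ and use \eqref{eq:IQ}.
\end{proof}

A polynomial in $r^2$ has no singularity. In that case the obstruction is found at complex distances.

\begin{theorem}[Polynomial potentials]\label{thm:poly}
Let $\Phi(r)=P(r^2)$, where $P$ is a polynomial of degree at least $2$ with positive leading coefficient. Then $I_\infty(h)<0$ for some bounded $h$ with compact support.
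\end{theorem}

Let $p=2\deg P\geq4$. After changing $\tau$, we may assume that $P$ is monic. For $x\in\CC^d$ put $U(x)=P(x\cdot x)$ and $U_0(x)=(x\cdot x)^{p/2}$, where the dot product is bilinear. Let
\[
\vartheta=\frac{\pi}{2(p-1)},\qquad z_0=e^{\mathrm i\vartheta},\qquad\mu=\sin\vartheta\in(0,1).
\]
Then $z_0^{p-1}=\mathrm i$, so $\Re z_0^p=-\mu$ and $\Re z_0^{p-2}=\mu$.

\begin{lemma}\label{lem:saddle}
For a unit vector $e\in\R^d$, the function $x\mapsto\Re U_0(z_0e-x)$ on $\R^d$ has minimum value $-\mu$. This value is attained at $x=0$, where the Hessian is positive definite.
\end{lemma}
\begin{proof}
Fix $y>0$. As $p$ is even, $\Re z^p$ has a minimum on the line $\Im z=y$. At a minimizer $z^{p-1}$ is purely imaginary, so $\arg z\in(0,\pi)$ is an odd multiple of $\vartheta$ and $|z|\leq y/\mu$. There $|\Re z^p|=|z|^{p-1}y\leq\mu^{1-p}y^p$. Thus $\Re z^p\geq-\mu^{1-p}|\Im z|^p$ for all $z\in\CC$.

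Now write $(z_0e-x)\cdot(z_0e-x)=z^2$. Then $z^2=z_1^2+|x^\perp|^2$, where $z_1=z_0-x\cdot e$ and $x^\perp$ is the part of $x$ orthogonal to $e$. Hence
\[
2(\Im z)^2=|z^2|-\Re z^2\leq|z_1^2|-\Re z_1^2=2\mu^2,
\]
and $\Re U_0(z_0e-x)=\Re z^p\geq-\mu$. At $x=0$ the value is $-\mu$ and the Hessian is $p\mu(I+(p-2)e\otimes e)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:poly}]
Let $\mathbb S$ be the unit sphere of $\R^d$, with counting measure if $d=1$. Define
\[
K(z,z')=\int_{\mathbb S}\int_{\mathbb S}(e\cdot e')\,k(ze-z'e')\int e^{-W_\omega(ze)-W_\omega(z'e')}\nu(d\omega)\,de\,de'.
\]
This function is symmetric, and it is entire on $\CC^2$ because $\Re W_\omega(ze)$ is bounded below when $z$ is bounded. Suppose that the theorem is false. By polar coordinates and approximation of point masses, $K$ is then a positive semidefinite kernel on $(0,\infty)$. Taking finite differences shows that the real matrix $(c_{ij})$ in $K(z,z')=\sum c_{ij}(z-1)^i(z'-1)^j$ is positive semidefinite. The Cauchy--Schwarz inequality gives
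\begin{equation}\label{eq:CS}
|K(z,z)|\leq K(z,\bar z),\qquad z\in\CC.
\end{equation}
We test this at $z=Rz_0$ with $R\to\infty$. In both integrals we replace $\omega$ by $R\omega$ and use
\begin{equation}\label{eq:lower}
R^{-p}U(Rx)=U_0(x)+O(R^{-2}\jb{x}^{p-2}),\qquad x\in\CC^d.
\end{equation}

For the right side of \eqref{eq:CS}, note that $(z_0e-\bar z_0e')\cdot(z_0e-\bar z_0e')=2\cos2\vartheta-2e\cdot e'$ is real and at least $-4\mu^2$. So $U_0(z_0e-\bar z_0e')\geq-(2\mu)^p$. By Lemma \ref{lem:saddle}, the integrand, including the density of $\nu$, has modulus at most
\[
\exp\Big(\tau R^p\Big[(2\mu)^p+2n\mu-\sum_i|x_i|^p+CR^{-2}\jb{\omega}^{p-2}\Big]\Big).
\]
It follows that
\begin{equation}\label{eq:up}
\limsup_{R\to\infty}R^{-p}\log|K(Rz_0,R\bar z_0)|\leq\tau(2n\mu+2^p\mu^p).
\end{equation}

For the left side, rotation invariance allows us to fix $e$. Then
\[
K(Rz_0,Rz_0)=|\mathbb S|R^{nd}\int_{\mathbb S}\int(e\cdot e')\exp\big(-\tau R^p\Psi_R(e',\omega)\big)\,d\omega\,de',
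\]
where $\Psi_R$ is obtained by substituting $R^{-p}U(R\,\cdot)$ for $U_0$ in
\[
\Psi_\infty=U_0(z_0(e-e'))+\sum_i\big[U_0(x_i)+U_0(z_0e-x_i)+U_0(z_0e'-x_i)\big]+\sum_{i<i'}U_0(x_i-x_{i'}).
\]
The first term has real part $-\mu(4-|e+e'|^2)^{p/2}$. Together with Lemma \ref{lem:saddle}, this shows that $\Re\Psi_\infty$ has the unique minimizer $o=(-e,0)$, that its Hessian there is positive definite, and that $\Re\Psi_\infty(o)=-2^p\mu-2n\mu$. Moreover, $o$ is a critical point of the complex function $\Psi_R$ for every $R$. Indeed, the gradient in $x_i$ vanishes because $\nabla U$ is odd, and the gradient in $e'$ is a multiple of $e$, hence normal to $\mathbb S$.

By \eqref{eq:lower} and the terms $U_0(x_i)=|x_i|^p$, the complement of any neighborhood of $o$ contributes an amount exponentially smaller than $|\exp(-\tau R^p\Psi_R(o))|$. In local coordinates $y$ centered at $o$, we have $\Psi_R\to\Psi_\infty$ in $C^3$, and $\Re(\Psi_R(y)-\Psi_R(o))\geq c|y|^2$ for small $y$ and large $R$. Rescaling $y$ by $R^{-p/2}$ and using dominated convergence, we get
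\[
K(Rz_0,Rz_0)=R^{\,nd-p(nd+d-1)/2}\exp\big(-\tau R^p\Psi_R(o)\big)\,c_R,\qquad c_R\to c_\infty .
\]
Here $c_\infty\neq0$, because a complex Gaussian integral whose quadratic form has positive definite real part does not vanish. Hence
\[
\lim_{R\to\infty}R^{-p}\log|K(Rz_0,Rz_0)|=\tau(2n\mu+2^p\mu).
\]
Since $\mu>\mu^p$, this contradicts \eqref{eq:CS} and \eqref{eq:up}.
\end{proof}

\section{Concentration of the remaining particles}\label{sec:conc}
Here we describe $W_\omega$ near a point $u$, given that $\br_{12}=\br_{13}=u$. At a suitable scale it is close to a deterministic quadratic function plus a random linear function, and the estimates are uniform in $u$ and $N$.

Assume (A), (B), (C) and $N\geq4$. In this section and the next, constants depend only on $d$, $\Phi$ and any indicated parameters. Put
\[
\lambda=n\tau\geq\beta/2,\qquad\ell(u)=\lambda^{-1/2}\jb{u}^{-q/2},\qquad\text{so that}\quad\tau\ell(u)^2=\frac1{n\jb{u}^q}\leq1.
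\]
We take $\beta$ so large that $\lambda\geq1$ and $\ell$ has Lipschitz constant at most $1/100$. The conditional law of $\omega$ is
\[
\nu_u=Z(u)^{-1}e^{-2W_\omega(u)}\nu,\qquad Z(u)=\int e^{-2W_\omega(u)}\nu(d\omega),
\]
and $\E_u$ is the corresponding expectation. Let $\eta(u)=\E_u\nabla W_\omega(u)$, and define
\[
V_u(y)=W_\omega(u+\ell(u)y)-W_\omega(u)-\ell(u)\,\eta(u)\cdot y,\qquad\zeta_u=\nabla V_u(0).
\]
As $W_\omega$ is uniformly convex, there is a unique point $\bar u=\bar u(\omega)$ with
\[
\nabla W_\omega(0)+2\nabla W_\omega(\bar u)=0.
\]
It depends continuously on $\omega$ and does not depend on $u$. Set $R_u=1+|\bar u-u|/\ell(u)$ and $\epsilon=\min\{1,\theta-2\}$.

\begin{proposition}\label{prop:conc}
There are deterministic matrices $\sH_u$ with $cI\leq\sH_u\leq CI$ such that, for all $p\geq2$, $L>0$ and $\varphi\in C_c^1(\R^d)$,
\begin{itemize}
\item[\rm(a)] $\E_u[R_u^p+|\zeta_u|^p]\leq C_p$;
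\item[\rm(b)] $\E_u\|V_u-\zeta_u\cdot y-\frac12y\cdot\sH_uy\|_{H^m(B_L)}^p\leq C_{p,L}\lambda^{-p\epsilon/2}$;
\item[\rm(c)] $|\E_u\nabla\varphi(\zeta_u)|\leq C\|\varphi\|_\infty+C\lambda^{-\epsilon/2}\|\nabla\varphi\|_\infty$;
\item[\rm(d)] $\E_u\big[R_u^p\|e^{-V_u}\|_{H^m(B_3)}^2\big]\leq C_p$.
\end{itemize}
\end{proposition}

The hypotheses on $\Phi$ give
\begin{gather}
c\jb{x}^qI\leq\nabla^2U(x)\leq C\jb{x}^qI,\qquad
|\nabla^2U(x+y)-\nabla^2U(x)|\leq C\jb{x}^q\jb{y}^q|y|^\epsilon,\label{eq:hess}\\
|\partial^\alpha U(x)|\leq C_\alpha\big(\jb{x}^q+\one_{\{|\alpha|>\theta\}}|x|^{\theta-|\alpha|}\big),\qquad|\alpha|\geq3,\label{eq:high}\\
(\nabla U(x)-\nabla U(x'))\cdot(x-x')\geq c\jb{x}^q|x-x'|^2.\label{eq:mono}
\end{gather}
For \eqref{eq:mono}, integrate the Hessian along the segment from $x$ to $x'$, at least half of which lies outside $B_{|x|/3}$. We often use the inequality $\jb{x+y}\leq2\jb{x}\jb{y}$.

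The density of $\nu_u$ is proportional to $e^{-\cE}$, where
\[
\cE(\omega)=\tau\sum_iU_u(x_i)+\tau\sum_{i<i'}U(x_i-x_{i'}),\qquad U_u(x)=U(x)+2U(u-x).
\]
Let $z$ be the minimizer of $U_u$. Then $\phi(|z|)z=2\phi(|u-z|)(u-z)$, and $\phi(|x|)\asymp\jb{x}^q$. So $z$ lies on the segment $[0,u]$, and $\jb{z}\asymp\jb{u-z}\asymp\jb{u}$.

\begin{lemma}\label{lem:moment}
For all $p\geq2$, we have $\E_u|x_i-z|^p\leq C_p\lambda^{-p/2}$.
\end{lemma}
\begin{proof}
Let $J$ be the $n\times n$ matrix of ones. By \eqref{eq:hess}, $\nabla^2\cE\geq c\tau((n+1)I_n-J)\otimes I_d$. The inverse of $(n+1)I_n-J$ is $(I_n+J)/(n+1)$, with diagonal entries $2/(n+1)$. Lemma \ref{lem:lc}(1) therefore gives $\E_u|x_i-\bar z|^p\leq C_p\lambda^{-p/2}$, where $\bar z=\E_ux_i$.

The pair terms cancel in $\sum_i\nabla_{x_i}\cE$, and this sum has mean zero. By exchangeability, $\E_u\nabla U_u(x_i)=0$. Hence, by \eqref{eq:hess},
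\[
|\nabla U_u(\bar z)|\leq\E_u|\nabla U_u(\bar z)-\nabla U_u(x_i)|\leq C\lambda^{-1/2}\big(\jb{\bar z}^q+\jb{u-\bar z}^q\big).
\]
By \eqref{eq:mono}, the left side is at least $c|\bar z-z|(\jb{\bar z}^q+\jb{u-\bar z}^q)$. Thus $|\bar z-z|\leq C\lambda^{-1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:conc}]
Write $\ell=\ell(u)$ and $Y_i=\jb{x_i-z}^q$. All moments of $Y_i$ are bounded, by Lemma \ref{lem:moment}.

(a) Let
\[
\Sigma=\ell\,[\nabla W_\omega(0)+2\nabla W_\omega(u)]=-\ell\sum_i\nabla_{x_i}\cE.
\]
Both $\Sigma$ and $\zeta_u$ have mean zero, and their derivatives in $x_i$ are bounded by $C\ell\tau\jb{u}^qY_i$. Also $\nabla^2\cE\geq A:=c\tau\jb{u}^qI$. For any component $f$ of $\Sigma$ or $\zeta_u$, we have $|A^{-1/2}\nabla f|^2\leq\frac Cn\sum_iY_i^2$. So Lemma \ref{lem:lc}(1) bounds all moments of $\Sigma$ and $\zeta_u$. Next, by \eqref{eq:mono},
\[
|\Sigma|=2\ell\,|\nabla W_\omega(u)-\nabla W_\omega(\bar u)|\geq c\ell\tau|u-\bar u|\sum_i\jb{u-x_i}^q\geq c\,\frac{|u-\bar u|}{\ell}\cdot\frac1n\sum_iY_i^{-1}.
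\]
Jensen's inequality gives $R_u\leq1+C|\Sigma|\frac1n\sum_iY_i$, which proves (a).

(b) Take $\sH_u=\jb{u}^{-q}\nabla^2U(u-z)$, and let $S(y)=V_u(y)-\zeta_u\cdot y-\frac12y\cdot\sH_uy$. Then $S(0)=0$, $\nabla S(0)=0$, and for $y\in B_L$,
\begin{equation}\label{eq:S2}
|\nabla^2S(y)|\leq\frac1{n\jb{u}^q}\sum_i|\nabla^2U(u-x_i+\ell y)-\nabla^2U(u-z)|\leq\frac{C_L}n\sum_iY_i\,(|x_i-z|+\ell)^\epsilon.
\end{equation}
For $3\leq|\alpha|\leq m$ and $y_i=(x_i-u)/\ell$, \eqref{eq:high} gives
\[
|\partial^\alpha S(y)|\leq\frac{C_L}n\sum_i\Big(\ell\,Y_i+\one_{\{|\alpha|>\theta\}}\ell^{\theta-2}|y-y_i|^{\theta-|\alpha|}\Big).
\]
When $|\alpha|>\theta$, the norm of $|y-y_i|^{\theta-|\alpha|}$ in $L^2(B_L)$ is bounded uniformly in $y_i$, because $m-\theta<d/2$. Now use $\ell\leq\lambda^{-1/2}$ and Lemma \ref{lem:moment}.

(c) We have $\ell\sum_i\nabla_{x_i}[\varphi(\zeta_u)]=-\nabla^2V_u(0)\nabla\varphi(\zeta_u)$. Integration by parts gives
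\[
\E_u[\nabla^2V_u(0)\nabla\varphi(\zeta_u)]=\E_u[\varphi(\zeta_u)\Sigma].
\]
By \eqref{eq:S2}, $\E_u|\nabla^2V_u(0)-\sH_u|\leq C\lambda^{-\epsilon/2}$. Since $\sH_u\geq cI$, (c) follows.

(d) Let $\Lambda=1+\|V_u\|_{H^m(B_4)}$. As $m>d/2+1$, the function $V_u$ is $C\Lambda$-Lipschitz on $B_4$. Averaging over balls of radius $1/\Lambda$ gives $\sup_{B_3}e^{-2V_u}\leq C\Lambda^d\int_{B_4}e^{-2V_u}$. By Lemma \ref{lem:sob}(2),
\[
\|e^{-V_u}\|_{H^m(B_3)}^2\leq C\Lambda^{2m+d}\int_{B_4}e^{-2V_u(y)}dy.
\]
Fix $y\in B_4$ and let $u'=u+\ell y$. From the definitions,
\begin{equation}\label{eq:tilt}
\E_u\big[R_u^p\Lambda^{2m+d}e^{-2V_u(y)}\big]=\frac{Z(u')}{Z(u)}e^{2\eta(u)\cdot(u'-u)}\;\E_{u'}\big[R_u^p\Lambda^{2m+d}\big].
\end{equation}
By Lemma \ref{lem:lc}(2), $\log Z$ is concave, and its gradient is $-2\eta$. So the factor in front of $\E_{u'}$ is at most $1$.

At every point $v$, part (a) and \eqref{eq:S2} give
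\[
\ell(v)^2\nabla\eta(v)=\E_v\nabla^2V_v(0)-2\E_v[\zeta_v\otimes\zeta_v]=O(1).
\]
Hence $\ell|\eta(u')-\eta(u)|\leq C$. With $\ell'=\ell(u')$, we have $|\ell'/\ell-1|\leq1/25$ and
\[
\nabla V_u(y')=\frac\ell{\ell'}\nabla V_{u'}\Big(\frac\ell{\ell'}(y'-y)\Big)+\ell\,(\eta(u')-\eta(u)).
\]
Since $V_u(0)=0$, it follows that $\Lambda\leq C(1+\|V_{u'}\|_{H^m(B_9)})$. Also $R_u\leq CR_{u'}$. Parts (a) and (b) at $u'$ now bound \eqref{eq:tilt}, and integration over $y$ proves (d).
\end{proof}

\section{Coercivity at small noise}\label{sec:pos}
We now prove that a singularity of the right sign gives coercivity, with one noise threshold for all $N$.

\begin{theorem}[Coercivity]\label{thm:pos}
Assume {\rm(A)}, {\rm(B)} and {\rm(C)}, with $P(r^2)=ar^2$ and $b\sin(\pi\theta/2)>0$. There is $\beta_0=\beta_0(d,\Phi)$ such that the coercivity condition holds for all $\beta\geq\beta_0$ and all $N\geq3$.
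\end{theorem}

Hypothesis (C) forces $a>0$. We begin by comparing $k$ with the Gaussian $k_0(x)=e^{-\tau a|x|^2}$.

\begin{lemma}\label{lem:kernel}
Let $0<\ell\leq1$ and $\tau\ell^2\leq1$. Then
\[
k(\ell y)=k_0(\ell y)+\tau\ell^\theta\big(D^0(y)+D^\infty(y)\big),
\]
where, with constants independent of $\tau$ and $\ell$,
\[
\widehat{D^0}(\xi)\geq c\jb{\xi}^{-2s}-C\jb{\xi}^{-2m},\qquad|\partial^\alpha D^\infty(y)|\leq C_\alpha\jb{y}^{M_\alpha}e^{-c\tau\ell^2|y|^2}\quad\text{for all }\alpha.
\]
\end{lemma}
\begin{proof}
Let $\widetilde U(x)=U(x)-a|x|^2$ and $U^t(x)=a|x|^2+t\widetilde U(x)$. For $0\leq t\leq1$ we have $U^t(x)\geq c|x|^2$. Also $k(\ell y)-k_0(\ell y)=\tau\ell^\theta D(y)$, with
\[
D(y)=-\ell^{-\theta}\widetilde U(\ell y)\,\mathcal J(y),\qquad\mathcal J(y)=\int_0^1e^{-\tau U^t(\ell y)}dt.
\]
By (A) and (B), for $y\neq0$,
\[
|\partial_y^\alpha[\ell^{-\theta}\widetilde U(\ell y)]|\leq C_\alpha|y|^{\theta-|\alpha|}\jb{y}^{M_\alpha},\qquad
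|\partial_y^\alpha[\tau U^t(\ell y)]|\leq C_\alpha|y|^{2-|\alpha|}\jb{y}^{M_\alpha}.
\]
These give the bound for $D^\infty=(1-\chi)D$, with larger $M_\alpha$. For $0<|y|\leq1$, they also give $|\partial^\alpha(\mathcal J-1)|\leq C_\alpha|y|^{2-|\alpha|}$. Moreover $\ell^{-\theta}\widetilde U(\ell y)=b|y|^\theta+\ell^{-\theta}\Phi_1(\ell|y|)$. So $D+b|y|^\theta$ satisfies \eqref{eq:symbol} on $B_1$ with $\theta''=\min\{\theta',\theta+2\}$ and uniform constants. Apply Lemma \ref{lem:fourier} to $D^0=\chi D$.
\end{proof}

Let $N\geq4$. By the Vitali covering lemma there are points $u_j$, with $\ell_j=\ell(u_j)$, such that the balls $B(u_j,\ell_j)$ cover $\R^d$ and the balls $B(u_j,\ell_j/5)$ are disjoint. As $\ell$ is $\frac1{100}$-Lipschitz, there is a partition of unity $(\chi_j)$ with $\chi_j\in C_c^\infty(B(u_j,2\ell_j))$ and $|\partial^\alpha\chi_j|\leq C_\alpha\ell_j^{-|\alpha|}$. We abbreviate the subscript $u_j$ to $j$. By Proposition \ref{prop:conc}(a), we can fix $K_0=K_0(d,\Phi)$ so that
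\[
\Omega_j=\{\omega:R_j\leq K_0\}\quad\text{satisfies}\quad\nu_j(\Omega_j)\geq3/4.
\]

Let $g\in L^2(\R^d)$ be real-valued with compact support, and put
\[
G_j(y)=Z(u_j)^{1/2}\ell_j^d\,g(u_j+\ell_jy)\,e^{-\ell_j\eta(u_j)\cdot y}.
\]
This function does not depend on $\omega$, and
\begin{equation}\label{eq:local}
\ell_j^dF_\omega(u_j+\ell_jy)=\Big(\frac{d\nu_j}{d\nu}(\omega)\Big)^{1/2}G_j(y)e^{-V_j(y)}.
\end{equation}
Thus the $\nu$-integral of a quadratic expression in the left side is the $\E_j$-expectation of the same expression in $G_je^{-V_j}$. Let $w_j=\tau\ell_j^\theta$ and $\kappa_j=a\tau\ell_j^2\in[0,a]$. For $\sigma\in\{s,m\}$, define
\begin{gather*}
A_{j,\sigma}=\|\chi_j(u_j+\ell_j\,\cdot)\,G_j\|_{-\sigma}^2,\qquad\cA_\sigma=\sum_jw_jA_{j,\sigma},\\
O_j=\E_j\Big[\one_{\Omega_j}\Big(\int G_je^{-V_j-\kappa_j|y|^2}dy\Big)^2\Big],\qquad
T_j=\E_j\Big[\one_{\Omega_j}\big\|\jb{y}^dG_je^{-V_j}\big\|_{-s}^2\Big].
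\end{gather*}
The sums $\cA_\sigma$ have finitely many nonzero terms. The theorem rests on the next two propositions. In the first, the $O_j$ come from the Gaussian $k_0$, the sum $\cA_s$ comes from the singularity, and $\cA_m$ is an error of lower order. The second absorbs that error.

\begin{proposition}\label{prop:garding}
We have
\[
Q(g)\geq c\sum_jO_j+c\cA_s-C\cA_m,\qquad\sum_jw_jT_j\leq C\cA_s.
\]
\end{proposition}
\begin{proof}
Write $\|F\|_{\sigma,\ell}$ for the $H^{-\sigma}$ norm of $y\mapsto\ell^dF(u+\ell y)$, which does not depend on $u$. Its square is $\ell^d\int|\hat F(\xi)|^2\jb{\ell\xi}^{-2\sigma}d\xi$. As $\sigma>d/2$,
\begin{equation}\label{eq:scale}
\|F\|_{\sigma,\ell}\leq(\ell/\ell'+\ell'/\ell)^\sigma\|F\|_{\sigma,\ell'}.
\end{equation}
Let $\bar\ell=\ell(\bar u)$, $\bar w=\tau\bar\ell^{\,\theta}$ and $a_{j,\sigma}=\|\chi_jF_\omega\|_{\sigma,\ell_j}$. All three are functions of $\omega$.

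\emph{Step 1: geometry.} Since $\ell_j\leq1$, we have $\jb{\bar u-u_j}\leq R_j$. Therefore
\begin{equation}\label{eq:geom}
\bar\ell/\ell_j+\ell_j/\bar\ell\leq CR_j^{q/2},\qquad B(u_j,2\ell_j)\subset B\big(\bar u,CR_j^{1+q/2}\bar\ell\,\big).
\end{equation}
Comparing volumes of the disjoint balls $B(u_j,\ell_j/5)$ gives, for every $\omega$ and $R\geq1$,
\begin{equation}\label{eq:count}
\#\{j:R_j\leq R\}\leq CR^{(1+q)d}.
\end{equation}
In particular $\sum_j\one_{\Omega_j}\leq C$ and $\sum_jR_j^{-(1+q)d-1}\leq C$.

\emph{Step 2: averages of the local norms.} By \eqref{eq:local}, Lemma \ref{lem:sob}(1) and Proposition \ref{prop:conc}(d),
\[
\int R_j^p\,a_{j,\sigma}^2\,d\nu\leq C\,\E_j\big[R_j^p\|e^{-V_j}\|_{H^m(B_3)}^2\big]A_{j,\sigma}\leq C_pA_{j,\sigma}.
\]
For any $M$, Step 1 and the Cauchy--Schwarz inequality give $\bar w(\sum_jR_j^Ma_{j,\sigma})^2\leq C\sum_jw_jR_j^pa_{j,\sigma}^2$ with some $p$ depending on $M$. Hence
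\begin{equation}\label{eq:upper}
\int\bar w\Big(\sum_jR_j^Ma_{j,\sigma}\Big)^2d\nu\leq C_M\cA_\sigma,\qquad\sigma\in\{s,m\}.
\end{equation}
In the other direction, Proposition \ref{prop:conc}(a)--(b) and Lemma \ref{lem:sob}(2) show that $\|e^{V_j}\|_{H^m(B_3)}\leq C$ on a subset of $\Omega_j$ of $\nu_j$-measure at least $1/2$. So $A_{j,s}\leq C\int_{\Omega_j}a_{j,s}^2\,d\nu$, by Lemma \ref{lem:sob}(1). On $\Omega_j$ we have $\ell_j\asymp\bar\ell$, and thus $w_ja_{j,s}^2\leq C\bar w\|F_\omega\|_{s,\bar\ell}^2$. Summing over $j$ gives
\begin{equation}\label{eq:lowerA}
\cA_s\leq C\int\bar w\,\|F_\omega\|_{s,\bar\ell}^2\,d\nu.
\end{equation}

\emph{Step 3: the first inequality.} Fix $\omega$. Let $f(y)=\bar\ell^{\,d}F_\omega(\bar u+\bar\ell y)$, and define $f_j$ in the same way from $\chi_jF_\omega$. Lemma \ref{lem:kernel} at the scale $\bar\ell$ gives
\[
[F_\omega,F_\omega]_k\geq[F_\omega,F_\omega]_{k_0}+\bar w\big(c\|f\|_{-s}^2-C\|f\|_{-m}^2-|[f,f]_{D^\infty}|\big).
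\]
By \eqref{eq:scale} and \eqref{eq:geom}, $f_j$ is supported in $B_{L_j}$ with $L_j=CR_j^{1+q/2}$, and $\|f_j\|_{-m}\leq CR_j^{mq/2}a_{j,m}$. The norm of $\chi(y/2L_i)D^\infty(y-y')\chi(y'/2L_j)$ in $H^{2m}(\R^{2d})$ is bounded by a constant times a fixed power of $L_iL_j$. Pairing this function with $f_i\otimes f_j$ and summing, we find a fixed $M$ with
\[
\|f\|_{-m}^2+|[f,f]_{D^\infty}|\leq C\Big(\sum_jR_j^Ma_{j,m}\Big)^2.
\]
Since $k_0$ is positive definite and $k_0(0)=1$, the Cauchy--Schwarz inequality against the point mass at $u_j$ gives
\[
[F_\omega,F_\omega]_{k_0}\geq\Big(\int F_\omega(u)k_0(u-u_j)\,du\Big)^2\qquad\text{for every }j.
\]
With $\sum_j\one_{\Omega_j}\leq C$ and \eqref{eq:local}, this yields $\sum_jO_j\leq C\int[F_\omega,F_\omega]_{k_0}d\nu<\infty$. Now integrate the bound for $[F_\omega,F_\omega]_k$, and use \eqref{eq:lowerA} and \eqref{eq:upper} with $\sigma=m$.

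\emph{Step 4: the second inequality.} Let $\omega\in\Omega_j$. In the variable $y=(u-u_j)/\ell_j$, the support of $\chi_i$ lies in $|y|\leq CR_i^{1+q/2}$. By Lemma \ref{lem:sob}(1), \eqref{eq:scale} and \eqref{eq:geom},
\[
\big\|\jb{(\cdot-u_j)/\ell_j}^dF_\omega\big\|_{s,\ell_j}\leq C\sum_iR_i^{(1+q/2)d}\|\chi_iF_\omega\|_{s,\ell_j}\leq C\sum_iR_i^Ma_{i,s}
\]
for a fixed $M$. Square this, multiply by $w_j\leq C\bar w$, integrate over $\Omega_j$ and sum over $j$. The claim follows from \eqref{eq:local}, $\sum_j\one_{\Omega_j}\leq C$, and \eqref{eq:upper} with $\sigma=s$.
\end{proof}

\begin{proposition}\label{prop:obs}
For each $\delta>0$ there is $\lambda_\delta$, independent of $N$, $j$ and $g$, such that
\[
A_{j,m}\leq\delta\,(T_j+O_j/w_j)\qquad\text{whenever }\lambda\geq\lambda_\delta.
\]
\end{proposition}
\begin{proof}
Suppose that there is a sequence of counterexamples with $\lambda\to\infty$, along which $N$, $u_j$ and $g$ may all vary. We drop the index $j$ and label the terms of the sequence by a superscript $i$. Normalize $g$ so that $A_m^i=1$. Since $w_j\leq\lambda^{1-\theta/2}\to0$,
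\[
T^i\leq1/\delta,\qquad O^i\to0.
\]
Passing to a subsequence, we may assume that $\sH^i\to\sH$ and $\kappa^i\to\kappa$. By Proposition \ref{prop:conc}(a), we may also assume that the law of $\zeta^i$ converges weakly to a probability measure $\mu$. Proposition \ref{prop:conc}(c) gives $|\int\nabla\varphi\,d\mu|\leq C\|\varphi\|_\infty$. So $\mu$ is absolutely continuous, by Lemma \ref{lem:unique}(1).

By Markov's inequality and Proposition \ref{prop:conc}(b), if $\varepsilon_i\to0$ slowly enough, then for large $i$ there are events $\Gamma^i\subset\Omega^i$ of probability at least $1/4$ on which
\begin{gather}
\big\|\jb{y}^dG^ie^{-V^i}\big\|_{-s}^2\leq\frac4\delta,\qquad
\Big|\int G^ie^{-V^i-\kappa^i|y|^2}dy\Big|\leq\varepsilon_i,\label{eq:good1}\\
\big\|V^i-\zeta^i\cdot y-\tfrac12y\cdot\sH^iy\big\|_{H^m(B_{1/\varepsilon_i})}\leq\varepsilon_i.\label{eq:good2}
\end{gather}
Each $\Gamma^i$ contains a point with $|\zeta^i|\leq C$. At these points $e^{V^i}$ is bounded in $H^m_{\rm loc}$, so \eqref{eq:good1} shows that $G^i$ is bounded in $H^{-s}_{\rm loc}$. By Lemma \ref{lem:sob}(3), a subsequence converges to a distribution $G$, weakly in $H^{-s}_{\rm loc}$ and strongly in $H^{-m}_{\rm loc}$. Since $1=A_m^i\leq C\|\chi(\cdot/4)G^i\|_{-m}^2$, we have $G\neq0$.

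Let
\[
\mathcal Z=\bigcap_{i_0}\ \overline{\bigcup_{i\geq i_0}\zeta^i(\Gamma^i)}.
\]
This is a decreasing intersection of closed sets, each of $\mu$-measure at least $1/4$ by weak convergence. So $\mu(\mathcal Z)\geq1/4$, and $\mathcal Z$ has positive Lebesgue measure.

Fix $\zeta\in\mathcal Z$, and choose points of $\Gamma^i$, along a subsequence, at which $\zeta^i\to\zeta$. By \eqref{eq:good2} and Lemma \ref{lem:sob}(2), $e^{-V^i}\to e^{-\zeta\cdot y-y\cdot\sH y/2}$ in $H^m_{\rm loc}$. Thus
\[
\jb{y}^dG^ie^{-V^i}\longrightarrow\jb{y}^dGe^{-\zeta\cdot y-y\cdot\sH y/2}
\]
as distributions. By the first bound in \eqref{eq:good1}, the limit belongs to $H^{-s}$ and the convergence is weak in $H^{-s}$. On the other hand, $\jb{y}^{-d}e^{-\kappa^i|y|^2}\to\jb{y}^{-d}e^{-\kappa|y|^2}$ strongly in $H^s$, even if $\kappa=0$. By the second bound in \eqref{eq:good1}, the two limits have pairing zero.

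Set $\widetilde G=Ge^{-y\cdot\sH y/2-\kappa|y|^2}$. We have shown that, for every $\zeta\in\mathcal Z$, the distribution $e^{-\zeta\cdot y}\widetilde G$ is tempered and
\[
\lim_{L\to\infty}\widetilde G\big(\chi(y/L)e^{-\zeta\cdot y}\big)=0.
\]
The boundary of a convex set is Lebesgue null, so $\mathcal Z$ meets the interior of its convex hull in a set of positive measure. By Lemma \ref{lem:unique}(2), the Laplace transform of $\widetilde G$ is holomorphic in the tube over that interior. It vanishes on a set of real points of positive measure, and therefore vanishes identically. Hence $\widetilde G=0$, which contradicts $G\neq0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pos}]
Let $N\geq4$ and $\beta\geq2\lambda_\delta$. Propositions \ref{prop:garding} and \ref{prop:obs} give $\cA_m\leq\delta(C\cA_s+\sum_jO_j)$. Choose $\delta=\delta(d,\Phi)$ so small that this error is absorbed in the first inequality of Proposition \ref{prop:garding}. Then $Q(g)\geq c\cA_s$. In particular, for every $j$,
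\begin{equation}\label{eq:final}
Q(g)\geq c_{j,N,\beta}\,\|\chi_jg\|_{-s}^2,
\end{equation}
where $c_{j,N,\beta}>0$ does not depend on $g$ or on its support.

Let $N=3$, and apply Lemma \ref{lem:kernel} with $\ell=\tau^{-1/2}$. Now $D^\infty$ is bounded in the Schwartz space. So the Fourier transform of $k(\ell\,\cdot)$ is at least
\[
(\pi/a)^{d/2}e^{-|\xi|^2/4a}+\tau^{1-\theta/2}\big(c\jb{\xi}^{-2s}-C\jb{\xi}^{-2m}\big).
\]
The last bracket is at least $\frac c2\jb{\xi}^{-2s}$ outside a fixed ball, and on that ball the Gaussian dominates when $\tau=2\beta/3$ is large. Thus $Q(g)\geq c_\beta\|g\|_{-s}^2$, and \eqref{eq:final} holds for any partition of unity by test functions.

Finally, let $h\in L^2(\rho)$ be nonzero, and choose $j$ with $\chi_jg_h\neq0$. Apply \eqref{eq:IQ} and \eqref{eq:final} to $h\one_{[0,L]}$, and let $L\to\infty$. By continuity of $I_\infty$, we get $Z_NI_\infty(h)\geq c_{j,N,\beta}\|\chi_jg_h\|_{-s}^2>0$.
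\end{proof}

\section{The range of exponents}\label{sec:range}
The three theorems together cover every exponent above $2$.

\begin{theorem}[Sharp range]\label{thm:range}
Let $d\geq1$, $\theta>1$ and $\Phi(r)=r^2+r^\theta$, and let $\Theta$ be as in \eqref{eq:Theta}.
\begin{itemize}
\item[\rm(1)] If $\theta\in\Theta$, there is $\beta_0(d,\theta)$ such that the coercivity condition holds for all $N\geq3$ and $\beta\geq\beta_0(d,\theta)$.
\item[\rm(2)] If $\theta\notin\Theta$, then for all $N\geq3$ and $\beta>0$ there is a bounded, compactly supported $h$ with $I_\infty(h)<0$.
\end{itemize}
\end{theorem}
\begin{proof}
For $\theta\in(1,2]$, the potential $\beta\Phi$ has the form \eqref{eq:LL}, so \cite[Theorem 4.1]{LL} applies for every $\beta$. For even $\theta\geq4$, use Theorem \ref{thm:poly}. For the other $\theta>2$, hypotheses (A)--(C) hold with $P(r^2)=r^2$, $b=1$, $\Phi_1=0$ and $q=\theta-2$. Apply Theorem \ref{thm:pos} if $\sin(\pi\theta/2)>0$ and Theorem \ref{thm:sign} if $\sin(\pi\theta/2)<0$. In the latter case, truncation makes $h$ bounded.
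\end{proof}

A dilation turns this system into the one with $\beta=1$ and potential $r^2+\varepsilon r^\theta$, where $\varepsilon=\beta^{1-\theta/2}$. So, for small $\varepsilon>0$ and all $N$, coercivity of the linear system survives the perturbation $\varepsilon r^5$, while $\varepsilon r^3$, $\varepsilon r^4$ and $\varepsilon r^6$ each destroy it.

\begin{example}
Let $\Phi(r)=(a+r^\theta)^\gamma-a^\gamma$ with $a,\gamma>0$ and $2<\theta<4$. Hypothesis {\rm(B)} holds with $P=0$ and $b=\gamma a^{\gamma-1}>0$. By Theorem \ref{thm:sign}, the coercivity condition fails for all $N$ and $\beta$. Thus the bound $\theta\leq2$ in \eqref{eq:LL} cannot be raised, even if the growth exponent $\gamma\theta$ is kept in $(1,2]$. The same theorem applies to the granular media potential $r^3$.
\end{example}

\begin{example}
If $\phi$ is smooth on $[0,\infty)$ and $\phi'(0)\neq0$, then {\rm(B)} holds with $P(r^2)=\phi(0)r^2/2$, $\theta=3$ and $b=\phi'(0)/3$. Under {\rm(A)} and {\rm(C)}, coercivity at small noise is therefore equivalent to $\phi'(0)<0$. For instance, $\phi(r)=1+\delta r+r^2$ satisfies {\rm(C)} with $q=2$ when $\delta>-\sqrt3$. For $-\sqrt3<\delta<0$, the condition holds for all $N$ at small noise. For $\delta\geq0$ it fails for all $N$ and $\beta$, the case $\delta=0$ being Theorem \ref{thm:poly}.
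\end{example}

\begin{remark}\label{rmk:beta}
For $\theta>2$, a lower bound on $\beta$ is necessary in Theorem \ref{thm:range}{\rm(1)}. After a dilation, $k(x)=\exp(-\tau^{1-2/\theta}|x|^2-|x|^\theta)$. The function $e^{-|x|^\theta}$ is not positive definite, since it is nonconstant and its Hessian vanishes at $0$. So for small $\tau$ we have $\hat k<0$ on an annulus. Take $\psi$ whose Fourier transform is a real radial bump in that annulus, and let $g_h$ be the restriction of $\nabla\psi$ to a large ball. When $N=3$, this gives $I_\infty(h)<0$. The same computation shows that $k$ is not positive definite for fixed $\beta$ and large $N$.
\end{remark}

\begin{remark}
{\rm(i)} Our negative results concern Definition \ref{def:cc}. At fixed $N$, identifiability needs only $I_\infty(h)>-\|h\|_{L^2(\rho)}^2/(N-2)$ {\rm\cite[Proposition 2.1]{LLMTZ}}, and we do not claim that this weaker inequality fails. {\rm(ii)} In Theorem \ref{thm:pos} it is the threshold $\beta_0$ that is uniform in $N$; no such claim is made for $c_{\mathcal H}$. {\rm(iii)} Theorem \ref{thm:sign} allows any polynomial $P$, whereas Theorem \ref{thm:pos} requires $P(r^2)=ar^2$. This is no restriction when $\theta<4$. For $\theta>4$, we have not proved coercivity when an even power such as $r^4$ precedes $r^\theta$.
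\end{remark}

\appendix
\section{Sobolev spaces, log-concavity and Laplace transforms}\label{sec:app}
We collect the standard facts used above. The first lemma follows from duality, the algebra property of $H^\sigma$ for $\sigma>d/2$, the Gagliardo--Nirenberg product estimates and Rellich's theorem; see \cite[Chapters 4 and 13]{Tay}.

\begin{lemma}\label{lem:sob}
Let $m$ be an integer, $d/2<\sigma\leq m$ and $L>0$.
\begin{itemize}
\item[\rm(1)] We have $\|\psi f\|_{-\sigma}\leq C\|\psi\|_{C^m(\R^d)}\|f\|_{-\sigma}$. If $f$ is supported in $\overline{B_L}$, then also $\|\psi f\|_{-\sigma}\leq C_L\|\psi\|_{H^m(B_{L+1})}\|f\|_{-\sigma}$.
\item[\rm(2)] The map $V\mapsto e^V$ is continuous on $H^m(B_L)$, and
\[
\|e^V\|_{H^m(B_L)}\leq C_L\|e^V\|_{L^\infty(B_L)}\big(1+\|V\|_{H^m(B_L)}\big)^m.
\]
\item[\rm(3)] If $\sigma<m$, the inclusion $H^{-\sigma}\subset H^{-m}$ is compact on distributions supported in $\overline{B_L}$.
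\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lc}
{\rm(1) (\cite{BE,AS})} Let a probability measure have density proportional to $e^{-\cE}$, where $\cE\in C^2$ and $\nabla^2\cE\geq A$ for a constant positive definite matrix $A$. For $p\geq2$ and every $C^1$ function $f$ of polynomial growth,
\[
\E|f-\E f|^p\leq C_p\,\E|A^{-1/2}\nabla f|^p,
\]
where $C_p$ depends only on $p$.

{\rm(2) (\cite{Pre})} If $\cE(u,\omega)$ is jointly convex, then $u\mapsto\int e^{-\cE(u,\omega)}d\omega$ is log-concave.
\end{lemma}

\begin{lemma}\label{lem:unique}
{\rm(1) (\cite[Lemma 2.1.1]{Nua})} A finite measure $\mu$ on $\R^d$ with $|\int\nabla\varphi\,d\mu|\leq C\|\varphi\|_\infty$ for all $\varphi\in C_c^1(\R^d)$ is absolutely continuous.

{\rm(2) (\cite[Section 7.4]{Hor})} For a distribution $G$ on $\R^d$, the set of $\zeta\in\R^d$ such that $e^{-\zeta\cdot y}G$ is tempered is convex. For $\zeta$ in its interior, $e^{-\zeta\cdot y}G$ is the product of a Schwartz function and a tempered distribution, and its Fourier transform at $\xi$ is a holomorphic function $\mathcal L(\zeta+\mathrm i\xi)$. In particular, $\mathcal L(\zeta)=\lim_{L\to\infty}G(\chi(y/L)e^{-\zeta\cdot y})$, and $G=0$ if $\mathcal L$ vanishes identically on a nonempty tube.
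\end{lemma}

\end{document}
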